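# A Quantitative Axiomatization of OWA Criteria for Log-Concave Costs with Arbitrarily Many Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the axiomatic justification of ordered weighted averages (OWA) in search problems with multiple scenarios. We keep consistency with Lorenz dominance, drop continuity, and let the other axioms fail on a fraction of randomly drawn triples: ε for independence at midpoints, and τ for completeness and transitivity. For sufficiently smooth log-concave sampling laws, we prove that the preference agrees with an OWA criterion with positive decreasing weights on all but a fraction ε + √τ of the comparisons, up to a polylogarithmic factor. The constants depend on the smoothness but not on the number of scenarios, and both exponents are optimal. The case ε = τ = 0 yields the representation theorem of Perny and Spanjaard. For strictly monotone weak orders, we then treat every log-concave density of Lorenz vectors by checking independence on two explicit kinds of triples.

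## 1 INTRODUCTION

When each arc of a state space graph has one cost per scenario, a path is described by a vector of $m$ costs, and a search algorithm needs a criterion for comparing such vectors. Perny and Spanjaard (2003, Theorem 2) justify one family of criteria. They show that a continuous, strictly monotone weak order on Lorenz vectors satisfies independence exactly when it is represented by an OWA with positive, strictly decreasing weights. Their axioms must hold without exception. Three lines of work bear on this requirement:

• *exact representations:* related characterizations are due to Weymark (1981), Yaari (1987) and Aaberge (2001). The underlying theorem of Herstein and Milnor (1953) has been extended to incomplete preferences, see McCarthy et al. (2021). In these results the retained axioms hold everywhere.

• *small violations:* Chambers and Echenique (2025) consider continuous weak orders for which *every* violation of independence is small. For lotteries on $d+1$ prizes, violations of size $\varepsilon$ give a utility within $(d+1)^2\varepsilon$ of an affine one. For monetary acts, a uniform bound on the violations gives a dimension-free estimate.

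• *rare violations:* measuring the frequency of violations is the viewpoint of linearity testing (Blum et al., 1993) and of the quantitative Arrow theorems (Kalai, 2002; Mossel, 2012). Dimension-free characterizations of halfspaces in this spirit are known for Gaussian measure (Matulef et al., 2010; Mossel and Neeman, 2015).

We bring the third viewpoint to the OWA representation. The following example shows why it is needed.

**Example 1.** *A dispatcher evaluates a route with travel times $\xi_{(1)}\ge\xi_{(2)}$ by $2\xi_{(1)}+\xi_{(2)}$, and adds a penalty of 5 if $\xi_{(1)}$ exceeds a deadline of 10. She prefers $(10,9)$ to $(11,5)$. Averaging both with $(6,3)$ gives $(8,6)$ and $(8.5,4)$, and she now prefers the second. Thus independence fails, and the penalty also destroys continuity. However, if the deadline is seldom exceeded, violations are rare and an OWA predicts most of her choices.*

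The question is whether rare violations *always* have such an explanation, however many scenarios there are. Let $\varepsilon$ be the frequency of violations of independence at midpoints, let $\tau$ be the frequency of triples that are not linearly ordered, and put $\delta=\varepsilon+\sqrt\tau$. Our results are the following.

• Suppose that the preference is consistent with Lorenz dominance, and that the sampling law is log-concave with a score whose normalized $L^q$ norms are at most $\kappa$, for some $q\ge2$. Then the distance to the OWA criteria, measured as a frequency of disagreement, is at most $Cq^2\kappa^4\delta^{(1-1/q)^3}$, with $C$ absolute (Theorem 2). For explicit laws in every dimension, this distance lies between $\varepsilon$ and $C\delta\log^{12}(e/\delta)$. The square root of $\tau$ is necessary.

• For strictly monotone weak orders, a nearly linear bound holds under every log-concave density, smooth or not, provided that independence is checked on two kinds of triples (Theorem 3). The law enters the constant only through its isotropic Poincaré constant, which is universally bounded by the recently proved Kannan–Lovász–Simonovits inequality.

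We know of no earlier bound for the OWA representation in terms of the frequency of violations.

Section 2 defines the quantities involved. Section 3 proves the stable representation theorem, derives the exact one from it, and shows that the exponents are optimal. Section 4 treats arbitrary log-concave densities.

## 2 MEASURING VIOLATIONS OF THE AXIOMS

Let $m\ge2$. The *Lorenz vector* of a cost vector $\xi\in\mathbb R_+^m$ has components $x_k=\xi_{(1)}+\dots+\xi_{(k)}$, where $\xi_{(1)}\ge\dots\ge\xi_{(m)}$. The *gaps* $\xi_{(k)}-\xi_{(k+1)}$, with $\xi_{(m+1)}=0$, are linear coordinates for $x$. Hence the Lorenz vectors form a closed convex cone $\Lambda$ with nonempty interior. Lorenz dominance is the componentwise order $x\le y$.

We define preferences directly on $\Lambda$, which incorporates the Neutrality axiom of Perny and Spanjaard. An *OWA criterion* is a function $\varphi(x)=\sum_k\lambda_kx_k$ with all $\lambda_k>0$. It equals $\sum_iw_i\xi_{(i)}$ for the positive, strictly decreasing weights $w_i=\lambda_i+\dots+\lambda_m$. The classical axioms on a weak order $\succsim$ are:

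**Strict L-Monotonicity.** If $x\le y$ and $x\ne y$, then $x\succ y$.

**Continuity.** If $x\succ y\succ z$, then $\alpha x+(1-\alpha)z\succ y\succ\beta x+(1-\beta)z$ for some $\alpha,\beta\in(0,1)$.

**Independence.** If $x\succ y$, then $\alpha x+(1-\alpha)z\succ\alpha y+(1-\alpha)z$ for all $z$ and all $\alpha\in(0,1)$.

**Theorem 1** (Perny and Spanjaard, 2003). *A weak order on $\Lambda$ satisfies these three axioms iff there is an OWA criterion $\varphi$ such that $x\succsim y\iff\varphi(x)\le\varphi(y)$.*

The only axiom that we impose without exception is the one that expresses robustness.

**L-Consistency.** The relation $\succ$ is asymmetric. Moreover, $x'\le x$, $x\succ y$ and $y\le y'$ imply $x'\succ y'$.

No measurability assumption is needed. Indeed, $\{(x,y):x\succ y\}$ is the trace on $\Lambda^2$ of a set stable under adding $(-\mathbb R^m_+)\times\mathbb R^m_+$. The boundary of such a set meets each line parallel to $(-\mathbf 1,\mathbf 1)$ at most once, so the set is Lebesgue measurable.

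We write $[A]$ for the indicator of a statement $A$.

**Definition 1.** *Let $x,y,z$ be independent, with an absolutely continuous law $\mu$ on $\Lambda$. Put $X=(x+z)/2$ and $Y=(y+z)/2$. The violation frequencies of $\succ$ are*
$$\varepsilon=\mathbb P(x\succ y\text{ and not }X\succ Y),\qquad \tau=\mathbb P(\succ\text{ does not order }\{x,y,z\}\text{ linearly}).$$
*Its disagreements with a criterion $\varphi$, on the two kinds of pairs involved, are*
$$D_\mu(\varphi)=\mathbb P\big([x\succ y]\ne[\varphi(x)<\varphi(y)]\big),\qquad D'_\mu(\varphi)=\mathbb P\big([X\succ Y]\ne[\varphi(X)<\varphi(Y)]\big).$$
*Its distance to the OWA criteria is $\operatorname{dist}_\mu=\inf_\varphi\,(D_\mu(\varphi)+D'_\mu(\varphi))$.*

A linear $\varphi$ orders $(x,y)$ and $(X,Y)$ in the same way, and $x,y$ are incomparable with probability at most $\tau$. Therefore
$$\varepsilon\le\operatorname{dist}_\mu,\qquad \mathbb P([x\succ y]\ne[X\succ Y])\le2\varepsilon+\tau,\qquad D'_\mu\le D_\mu+2\varepsilon+\tau.\tag{1}$$

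The strict part of a strictly L-monotone weak order is L-consistent. It also has $\tau=0$, because each indifference class meets each line parallel to $\mathbf 1$ at most once.

**Definition 2.** *Let $q\ge2$ and $\kappa\ge1$. The law $\mu$ is $(q,\kappa)$-regular if its density $p$, extended by zero, is log-concave and belongs to the Sobolev space $W^{1,1}(\mathbb R^m)$, and if for some inner product on $\mathbb R^m$:*

*(i) $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ for every Lipschitz function $h$;*

*(ii) the score $S=-\nabla p/p$ satisfies $\|\theta\cdot S\|_{L^q(\mu)}\le\kappa$ for every unit vector $\theta$.*

Condition (i), the Poincaré inequality, only fixes the scale. If it holds with a factor $\psi^2$ on the right and (ii) holds with a bound $\sigma$, then rescaling shows that $\mu$ is $(q,\max(1,\psi\sigma))$-regular.

From now on, $C$ and $c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$. None of these constants depends on $m$ or $q$.

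**Example 2.** *Consider the log-concave densities proportional to*
$$e^{-t-1/t}\quad(t>0)\qquad\text{and}\qquad e^{-1/(1-t^2)}\quad(|t|<1).\tag{2}$$
*Their scores are $1-t^{-2}$ and $2t(1-t^2)^{-2}$. Both have $L^q$ norm at most $Cq^2$, since $s^{2q}e^{-s}\le(2q)^{2q}$ for $s>0$.*

*Suppose that in some affine coordinates $\mu$ is a product of such densities. One-dimensional log-concave laws satisfy a Poincaré inequality (Bobkov, 1999), and this inequality tensorizes. The components of the score are independent and centered, so symmetrization and Khintchine's inequality give $\|\theta\cdot S\|_q\lesssim\sqrt q\,q^2$. Hence $\mu$ is $(q,Cq^{5/2})$-regular for every $q\ge2$.*

*This applies to the law $\mu_*$ under which the gaps are independent and follow the first density in (2). Its density is positive on the whole interior of $\Lambda$.*

We use two known results on Euclidean spaces.

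• *Gromov and Milman (1983).* Condition (i) implies $\mathbb P(|h-\mathbb Eh|>t)\le Ce^{-ct}$ for every 1-Lipschitz $h$.

• *Milman (2009, Theorem 1.5 and Lemma 2.2).* Suppose that under a log-concave density, every 1-Lipschitz function is within $L^1$ distance $K$ of a constant. Then $\mathbb E|h-\operatorname{med}h|\lesssim K\,\mathbb E|\nabla h|$ for every Lipschitz $h$, where $\operatorname{med}$ denotes a median.

Put $\gamma=1-1/q\in[1/2,1)$. For a $(q,\kappa)$-regular law, Milman's theorem and Hölder's inequality give respectively
$$\mathbb E|h-\operatorname{med}h|\lesssim\mathbb E|\nabla h|\quad\text{for Lipschitz }h,\tag{3}$$
$$|\mathbb E(hS)|\le\kappa\,(\mathbb E|h|)^\gamma\quad\text{for random variables with }|h|\le1.\tag{4}$$

## 3 A STABLE REPRESENTATION

We first build a smooth numerical evaluation of Lorenz vectors and show that its gradient is nearly constant on each level set. We then show that all level sets have nearly the same normal direction. This direction provides the weights.

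Until the end of the proof of Theorem 2, $\succ$ is L-consistent and $\mu$ is $(q,\kappa)$-regular. Lengths and gradients refer to the inner product of Definition 2. We fix $\delta>0$ with $\delta\ge\varepsilon+\sqrt\tau$, and set
$$t_0=C_0\,\kappa\,\delta^{\gamma^2/2},\qquad I=[t_0,1-t_0],\qquad\bar t=\min(t,1-t),$$
where $C_0\ge12$ is an absolute constant chosen in Lemmas 4 and 5. We assume
$$\kappa^4\delta^{\gamma^3}\le(4C_0)^{-2},\tag{5}$$
since the theorem will be trivial otherwise. In particular $t_0\le1/4$, $\delta\le 1/4$ and $\kappa\le1/\delta$.

### 3.1 FROM PREFERENCES TO RANKS

A *rank* is a function $r$ such that $r(x)$ is uniform on $[0,1]$. The first lemma collects standard facts. Its second part is a continuous form of an inequality of Diaconis and Graham (1977).

**Lemma 1.** *Let $v$ be an integrable function.*

*(a) There is a rank $r$ with $v=Q(r)$ almost surely, where $Q$ is the quantile function of $v$. Outside the level sets of $v$ of positive measure, $r$ is a Borel function of $v$. Moreover, $\mathbb E|v-r|\le\mathbb E|v-r'|$ for every rank $r'$.*

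*(b) For every rank $r$, $\ \mathbb P\big(r(x)<r(y),\ v(x)\ge v(y)\big)\le4\,\mathbb E|r-v|$.*

**Proof.** (a) Compose $v$ with its distribution function. On each level set of positive measure, spread $r$ uniformly over the corresponding jump, which is possible because $\mu$ has no atoms. We have
$$\mathbb E|v-r'|=\int\mu(\{v>t\}\triangle\{r'>t\})\,dt.$$
The measures of the two sets do not depend on the rank $r'$. The integrand is smallest when the sets are nested, as they are for $r'=r$.

(b) Put $\Delta=|r-v|$. The event implies $0<r(y)-r(x)\le2\max(\Delta(x),\Delta(y))$. Conditioning on $x$ gives $\mathbb P(0<r(y)-r(x)\le2\Delta(x))\le2\mathbb E\Delta$. The term with $\Delta(y)$ is treated in the same way. □

The next lemma is known for finite tournaments (Fox and Sudakov, 2008). We prove it from the count of cyclic triples of Kendall and Babington Smith (1940).

**Lemma 2.** *There is a rank $r_0$ with $\mathbb P([y\succ x]\ne[r_0(y)<r_0(x)])\le3\sqrt\tau$.*

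**Proof.** Decide incomparable pairs by their first components. This affects a fraction at most $\tau$ of the pairs. Let $T(x,y)$ indicate that $y$ beats $x$ in the resulting tournament, and let $f(x)=\mathbb E_yT(x,y)$. A triple is acyclic iff one of its members is beaten by the other two, so $3\,\mathbb Ef^2\ge1-\tau$.

Let $r_0$ be the rank that Lemma 1(a) associates with $f$, and put $U(x,y)=[r_0(y)<r_0(x)]-T(x,y)$. Almost surely, $U$ is antisymmetric and has the sign of $r_0(x)-r_0(y)$ when it is nonzero. With $h=r_0+f$, we get
$$\frac\tau3\ge\mathbb Er_0^2-\mathbb Ef^2=\mathbb E(h(x)U)=\tfrac12\mathbb E\big((h(x)-h(y))U\big)\ge\tfrac12\mathbb E\big(|r_0(x)-r_0(y)|\,|U|\big).$$
The density of $|r_0(x)-r_0(y)|$ is at most 2, so the last term is at least $\mathbb P(U\ne0)^2/8$. Finally, $\tau+\sqrt{8\tau/3}\le3\sqrt\tau$. □

Let $G(s,s')=[s'/2\succ s/2]$, with value 0 outside $\Lambda^2$. Our evaluation is
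$$u(x)=\mathbb E_{y,z}\,G(x+z,y+z).$$
We differentiate this average through the score, as Johnson and Barron (2004, Proposition 2.1) do for nearly additive functions. They obtain a nearly constant derivative. Our hypothesis is only ordinal, and the gradient may still depend on the level.

**Lemma 3.** *The function $u$ is Lipschitz and $C^1$. Write $u=Q(r)$ as in Lemma 1(a), and put*
$$V(t)=-\mathbb E([r<t]\,S),\qquad R=\nabla u-V(r).$$
*Then $\mathbb E|u-r|\le4\delta$, and $|Q(t)-t|\le3\sqrt\delta$ on $(0,1)$. Moreover,*
$$\mathbb P([y\succ x]\ne[r(y)<r(x)])\lesssim\delta,\qquad \mathbb E|R|\le\|R\|_{1/\gamma}\lesssim\kappa\delta^\gamma,\tag{6}$$
$$|V(t)-V(s)|\le\kappa|t-s|^\gamma,\qquad|V(t)|\le\kappa\,\bar t^{\,\gamma}.\tag{7}$$

**Proof.** A change of variables gives
$$u(x)=\iint G(s,s')\,p(s-x)\,p(s'-s+x)\,ds\,ds'.$$
Since $p\otimes p\in W^{1,1}$, the function $u$ has the bounded continuous gradient
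$$\nabla u(x)=\mathbb E_{y,z}\big(G(x+z,y+z)\,(S(z)-S(y))\big).\tag{8}$$

By (1) and Lemma 2, $G(x+z,y+z)$ differs from $[r_0(y)<r_0(x)]$ with probability at most $4\delta$. Thus $\mathbb E|u-r_0|\le4\delta$. Lemma 1(a) gives $\mathbb E|u-r|\le4\delta$, and so $\mathbb E|r-r_0|\le8\delta$. By Lemma 1(b), $r$ and $r_0$ order a random pair differently with probability at most $64\delta$. This proves the first part of (6). It also shows that
$$\operatorname{err}(x)=\mathbb P_{y,z}\big(G(x+z,y+z)\ne[r(y)<r(x)]\big)$$
has mean at most $68\delta$.

Since $\mathbb ES=0$, replacing $G$ by $[r(y)<r(x)]$ in (8) produces $V(r(x))$. By (4), $|R(x)|\le2\kappa\operatorname{err}(x)^\gamma$, which gives the second part of (6). The bounds (7) follow from (4) and $V(0)=V(1)=0$.

Finally, $Q$ is nondecreasing with values in $[0,1]$. Hence $\frac12|Q(t)-t|^2\le\int_0^1|Q(s)-s|\,ds\le4\delta$. □

### 3.2 A COMMON DIRECTION

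We first check that $V$ does not degenerate.

**Lemma 4.** *There is an absolute constant $c_1>0$ such that, for all large enough $C_0$, $|V(t)|\ge c_1\bar t$ on $I$.*

**Proof.** Put $\ell=6\delta^{\gamma/2}$, so that $6\sqrt\delta\le\ell\le t_0/2$. Let $h$ be $u$ truncated to the interval $[Q(t-\ell),Q(t+\ell)]$. By Lemma 3, this interval has length at least $\ell$. The function $h$ takes each endpoint value with probability at least $\bar t/2$. Therefore $\mathbb E|h-\operatorname{med}h|\ge\ell\bar t/2$.

Almost surely, $|\nabla h|\le|\nabla u|\,[\,|r-t|<\ell\,]$. By (7),
$$\mathbb E|\nabla h|\le2\ell\,(|V(t)|+\kappa\ell^\gamma)+\mathbb E|R|.$$
Now (3) and (6) give
$$\bar t\lesssim|V(t)|+\kappa\ell^\gamma+\kappa\delta^\gamma/\ell\lesssim|V(t)|+\kappa\delta^{\gamma^2/2},$$
with constants independent of $C_0$. The last term is at most $\bar t/C_0$, so it can be absorbed on the left. □

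Let $a=V(1/2)/|V(1/2)|$, and let $\Pi$ be the orthogonal projection onto $a^\perp$. For a vector $b$, write $V_b=b\cdot V$ and $S_b=b\cdot S$. The key step is that $V$ can hardly turn, because $V(r)$ is close to a gradient and a gradient has no curl.

**Lemma 5.** *If $C_0$ is large enough, then for all $t\in I$,*
$$V_a(t)\ge c_1\bar t/\sqrt2\qquad\text{and}\qquad|\Pi V(t)|\lesssim\kappa^2\delta^\gamma\,\bar t^{\,-2}\,V_a(t).$$

**Proof.** Fix a unit vector $b\perp a$. For every Lipschitz $h$,
$$\int\partial_ap\,\partial_bh=\int\partial_bp\,\partial_ah.\tag{9}$$
This holds by integration by parts when $p$ is smooth and compactly supported, and it extends to $W^{1,1}$ by density.

Let $k$ be a bounded Borel function. The gradient of $u$ vanishes almost everywhere on each level set of $u$. So, by Lemma 1(a), $k(r)\nabla u=\tilde k(u)\nabla u$ almost surely for some bounded Borel $\tilde k$. By the chain rule, this is almost everywhere the gradient of the Lipschitz function $h=\int_0^u\tilde k$. Thus (9) reads
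$$\mathbb E\big(k(r)(S_a\,\partial_bu-S_b\,\partial_au)\big)=0.$$

Substitute $\nabla u=V(r)+R$. By Hölder's inequality, the terms containing $R$ contribute at most $2\kappa\|k\|_\infty\|R\|_{1/\gamma}$. The function $V$ is absolutely continuous, with $V'(t)=-\mathbb E(S\mid r=t)$. Conditioning the other terms on $r$ and using (6), we obtain
$$\Big|\int_0^1k\,(V_aV_b'-V_bV_a')\,dt\Big|\lesssim\kappa^2\delta^\gamma\|k\|_\infty.\tag{10}$$

Let $J$ be the largest subinterval of $I$ that contains $1/2$ and on which $V_a\ge|\Pi V|$. It is closed. By Lemma 4, $V_a(t)\ge c_1\bar t/\sqrt2$ on $J$. For $t\in J$, let $k$ equal $V_a^{-2}$ between $1/2$ and $t$, and zero elsewhere. Then $\|k\|_\infty\lesssim\bar t^{\,-2}$. Since $V_b(1/2)=0$, the integral in (10) is $\pm V_b(t)/V_a(t)$. Taking the supremum over $b$ gives
$$\frac{|\Pi V(t)|}{V_a(t)}\le\frac{C\kappa^2\delta^\gamma}{\bar t^{\,2}}\le\frac C{C_0^2},$$
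with $C$ independent of $C_0$. Choose $C_0$ so that the right side is at most $1/2$. The inequality defining $J$ is then strict at both ends of $J$, and the continuity of $V$ forces $J=I$. □

The constant $C_0$ is now fixed. The next lemma turns information on a gradient into an approximate representation. Its first step transfers concentration from $\mu$ to its hyperplane sections, in the manner of Barthe and Milman (2013). We write $f_-=\max(-f,0)$.

**Lemma 6.** *The density of $a\cdot x$ is at most $\kappa$. For every Lipschitz $v:\mathbb R^m\to[0,1]$, there is a nondecreasing $g_1$ such that*
$$\mathbb E|v-g_1(a\cdot x)|\lesssim\mathbb E(\partial_av)_-+\kappa\big(\delta+\log(1/\delta)\,\mathbb E|\Pi\nabla v|\big)^\gamma.$$

**Proof.** Let $\rho$ be the density of $a\cdot x$. Let $\mu_s$ be the law of $\Pi x$ given $a\cdot x=s$. It has the log-concave density $p(y+sa)/\rho(s)$ on $a^\perp$.

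For almost every $s$, we have $p(y+sa)=-\int_s^\infty\partial_ap(y+ta)\,dt$ for almost every $y\in a^\perp$. For such $s$ and every Borel set $B\subset a^\perp$, the Cauchy–Schwarz inequality gives
$$\rho(s)\,\mu_s(B)=\mathbb E\big(S_a\,[\Pi x\in B,\ a\cdot x>s]\big)\le\kappa\,\mathbb P(\Pi x\in B)^{1/2}.$$
In particular, $\rho\le\kappa$.

Let $h$ be 1-Lipschitz on $a^\perp$, and put $M=\mathbb Eh(\Pi x)$. The last display and the Gromov–Milman inequality give $\mu_s(|h-M|>t)\le C\kappa e^{-ct}/\rho(s)$. Hence $\int|h-M|\,d\mu_s\lesssim\log(e\kappa/\rho(s))$. This is at most $C\log(1/\delta)$ when $\rho(s)\ge\delta^2$, and we apply Milman's theorem to these sections.

The other sections have small total mass. Indeed, $\operatorname{Var}(a\cdot x)\le1$, so Chebyshev's inequality gives $\mathbb P(\rho(a\cdot x)<\delta^2)\le\delta^2+(2/\delta)\delta^2\le3\delta$. With $g(s)=\mathbb E(v\mid a\cdot x=s)$, it follows that
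$$\eta:=\mathbb E|v-g(a\cdot x)|\lesssim\delta+\log(1/\delta)\,\mathbb E|\Pi\nabla v|.$$

It remains to make $g$ monotone. Both $\rho$ and $\rho g$ belong to $W^{1,1}(\mathbb R)$. On the open interval where $\rho>0$, the function $g$ is therefore locally absolutely continuous, and differentiation of the quotient gives
$$g'(s)=\mathbb E\big(\partial_av-(v-g(s))S_a\ \big|\ a\cdot x=s\big).$$
By Hölder's inequality, $\int\rho\,(g')_-\le\mathbb E(\partial_av)_-+\kappa\eta^\gamma$.

Let $n$ be the primitive of $(g')_-$ that vanishes at the median of $a\cdot x$. Apply (3) to the corresponding primitives of $\min((g')_-,j)$ and let $j\to\infty$. This gives $\mathbb E|n(a\cdot x)|\lesssim\int\rho\,(g')_-$. The function $g_1=g+n$ is nondecreasing, and it satisfies the claim because $\eta\le\kappa\eta^\gamma$. □

### 3.3 THE REPRESENTATION THEOREM

**Theorem 2.** *Let $\succ$ be an L-consistent relation on $\Lambda$, and let $\mu$ be $(q,\kappa)$-regular. Then*
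$$\varepsilon\le\operatorname{dist}_\mu\le Cq^2\kappa^4\,(\varepsilon+\sqrt\tau)^{(1-1/q)^3},$$
*where $C$ is an absolute constant. In particular, suppose that $K\ge1$ and that $\mu$ is $(q,Kq^{5/2})$-regular for all $q\ge2$, as in Example 2. Then*
$$\varepsilon\le\operatorname{dist}_\mu\le CK^4\,\omega(\varepsilon+\sqrt\tau),\qquad\text{where }\omega(\delta)=\delta\log^{12}(e/\delta),\quad\omega(0)=0.\tag{11}$$

**Proof.** The lower bound is in (1). For the upper bound, take any positive $\delta\ge\varepsilon+\sqrt\tau$. We show that $\operatorname{dist}_\mu\lesssim q^2\kappa^4\delta^{\gamma^3}$. Since $\operatorname{dist}_\mu\le2$, we may assume (5). By (1), it suffices to bound $D_\mu(\varphi)$ for one OWA criterion $\varphi$.

*A linear criterion.* Let $v$ be $u$ truncated to $[Q(t_0),Q(1-t_0)]$. When $r\in I$, we have $v=u$. Otherwise, Lemma 3 gives $|v-r|\le2t_0$. Hence
$$\mathbb E|v-r|\le4\delta+4t_0^2\lesssim\kappa^2\delta^{\gamma^2}.$$
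Almost surely, either $\nabla v=0$, or $r\in I$ and $\nabla v=V(r)+R$. Since $V_a>0$ on $I$, we get $\mathbb E(\partial_av)_-\le\mathbb E|R|\lesssim\kappa\delta^\gamma$. Lemma 5 and (7) also give
$$\mathbb E|\Pi\nabla v|\lesssim\kappa\delta^\gamma+\kappa^3\delta^\gamma\int_{t_0}^{1/2}t^{-1-1/q}\,dt\lesssim q\kappa^3\delta^\gamma t_0^{-1/q}\le q\kappa^3\delta^{\gamma^2+3/(8q)}.$$
The last step uses $t_0\ge\delta^{\gamma^2/2}$ and
$$\gamma-\frac{\gamma^2}{2q}=\gamma^2+\frac{\gamma-\gamma^2/2}{q}\ge\gamma^2+\frac3{8q}.$$
We have $\delta^{3/(8q)}\log(1/\delta)\lesssim q$. So Lemma 6 provides a nondecreasing $g_1$ with
$$\mathbb E|r-g_1(a\cdot x)|\lesssim\kappa^2\delta^{\gamma^2}+\kappa\,(q^2\kappa^3\delta^{\gamma^2})^\gamma\lesssim q^2\kappa^4\delta^{\gamma^3}.$$
If $a\cdot x\ge a\cdot y$, then $g_1(a\cdot x)\ge g_1(a\cdot y)$. Lemma 1(b) and (6) therefore yield
$$\mathbb P\big([x\succ y]\ne[a\cdot x<a\cdot y]\big)\lesssim q^2\kappa^4\delta^{\gamma^3}.\tag{12}$$

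*Positive decreasing weights.* For $x\in\Lambda$, let $B_x=\{y\in\Lambda:y\succ x\}-\mathbb R^m_+$, where the orthant is taken in Lorenz coordinates. By L-Consistency, $B_x\cap\Lambda=\{y:y\succ x\}$. Put
$$W(x)=\int_{B_x}\nabla p=-\mathbb E_y\big([y\succ x]\,S(y)\big).$$
For $h\in\mathbb R^m_+$ and $t\ge0$, we have $B_x\subset B_x+th$. Hence
$$W(x)\cdot h=\frac d{dt}\,\mu(B_x+th)\Big|_{t=0}\ge0.$$
Thus $b=\mathbb E(W\,[1/4\le r\le3/4])$ defines a linear form with nonnegative Lorenz coefficients.

By (4), (6) and Jensen's inequality, $\mathbb E|W-V(r)|\lesssim\kappa\delta^\gamma$. So $b$ is within $C\kappa\delta^\gamma$ of $\int_{1/4}^{3/4}V$. Put $\beta=\int_{1/4}^{3/4}V_a$. Lemma 5 gives $\beta\ge c$ and $|b/\beta-a|\lesssim\kappa^2\delta^\gamma$. An arbitrarily small perturbation of $b/\beta$ makes all its Lorenz coefficients positive. We obtain an OWA criterion $\varphi(x)=a'\cdot x$ with $|a'-a|\le\zeta:=C\kappa^2\delta^\gamma$.

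If $a$ and $a'$ order $x,y$ differently, then $|a\cdot(x-y)|\le|(a-a')\cdot(x-y)|$. By the density bound in Lemma 6 and the Gromov–Milman inequality, this has probability at most $2\kappa\zeta t+Ce^{-ct}$ for every $t>0$. For $t=C\log(1/\delta)$, the probability is
$$\lesssim\kappa^3\delta^\gamma\log(1/\delta)\lesssim q\kappa^3\delta^{\gamma^2}.$$
Together with (12), this gives $D_\mu(\varphi)\lesssim q^2\kappa^4\delta^{\gamma^3}$. Letting $\delta$ decrease to $\varepsilon+\sqrt\tau$ proves the first assertion.

For (11), it remains to consider $\delta=\varepsilon+\sqrt\tau\in(0,1]$. Take $q=2+\log(e/\delta)$. Then $\delta^{\gamma^3}\le\delta^{1-3/q}\le e^3\delta$ and $q^2\kappa^4=K^4q^{12}$. □

When both frequencies vanish, the conclusion extends from random pairs to all pairs.

**Corollary 1.** *Let $\succ$ be L-consistent. Suppose that Lebesgue-almost every triple $(x,y,z)\in\Lambda^3$ is linearly ordered and satisfies Independence for $\alpha=1/2$. Then there is a nonzero $\varphi(x)=\sum\lambda_kx_k$, with all $\lambda_k\ge0$, such that*
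$$\varphi(x)<\varphi(y)\ \Longrightarrow\ x\succ y\qquad\text{for all }x,y\in\Lambda.$$
*If moreover $\succ$ comes from a weak order satisfying Continuity and Strict L-Monotonicity, then $\varphi$ is an OWA criterion and represents that order.*

**Proof.** Under $\mu_*$ we have $\varepsilon=\tau=0$. Theorem 2 gives OWA criteria $\varphi_j$ with $D_{\mu_*}(\varphi_j)\to0$. Normalize their coefficients to sum to 1, and let $\varphi$ be a limit point. By dominated convergence, $D_{\mu_*}(\varphi)=0$.

Suppose that $\varphi(x)<\varphi(y)$. Then $y\ne0$, so all components of $y$ are positive. Take $z$ interior to $\Lambda$. For small $t>0$, the points $x'=x+tz$ and $y'=(1-t)y+t^2z$ are interior and satisfy $\varphi(x')<\varphi(y')$. They also satisfy $x<x'$ and $y'<y$ in every component. These conditions are open, so they hold for some pair with $x'\succ y'$. L-Consistency gives $x\succ y$.

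For the last assertion, suppose that $\varphi(x)=\varphi(y)$ and $x\succ y$. Choose $z$ with $\varphi(z)>\varphi(y)$, so that $y\succ z$. Continuity gives a mixture of $x$ and $z$ that is preferred to $y$ but has a larger value of $\varphi$. This is impossible, so $\varphi$ represents the order. Strict L-Monotonicity at an interior point forces every $\lambda_k$ to be positive. □

Corollary 1 contains the nontrivial direction of Theorem 1. We turn to the exponents in (11). That of $\varepsilon$ is matched by the lower bound $\operatorname{dist}_\mu\ge\varepsilon$. That of $\tau$ is also optimal.

**Proposition 1.** *Let $m=2$ and $\mu=\mu_*$. For every $t\in(0,1/11)$, there is an L-consistent relation with $\varepsilon=0$, $\tau\le Ct^2$ and $\operatorname{dist}_\mu\ge ct$.*

**Proof.** The function $h(s)=s\cos(2\pi\log_2|s|)$, with $h(0)=0$, is odd and 11-Lipschitz, and $h(s/2)=h(s)/2$. Writing $d=y-x$, declare $x\succ y$ when $d_1+d_2>t\,h(d_1)$. These three properties give asymmetry, L-Consistency and $\varepsilon=0$.

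Almost all pairs are comparable, so $\tau$ is the probability of a cycle. Along a cycle, let $M$ be the largest value of $|d_1|$. The three values of $d_1+d_2$ exceed $-tM$ and sum to zero, so they lie in $[-2tM,2tM]$. Given $x$, $y_1$ and $z_1$, this confines each of $y_2$ and $z_2$ to an interval of length $4tM$. Since $p(x)\le Ce^{-c|x|}$, integration gives $\tau\le Ct^2$.

The density of $d$ is bounded below near the origin. An OWA criterion has an indifference line $d_2=-\lambda d_1$, and it disagrees with $\succ$ between this line and the curve $d_2=-d_1+t\,h(d_1)$. At $d_1=s>0$, their vertical distance is $s\,|1-\lambda-t\cos(2\pi\log_2s)|$. Depending on the sign of $1-\lambda$, this is at least $st/2$ wherever the cosine is at most $-1/2$, or wherever it is at least $1/2$. Hence $D_\mu(\varphi)\ge ct$ for every $\varphi$. □

## 4 ARBITRARY LOG-CONCAVE COSTS

Suppose that the $m$ scenario costs are independent with a common log-concave density, for instance uniform or exponential. The Lorenz vector then has a log-concave density, being a linear image of the sorted cost vector. This density does not vanish on the boundary of $\Lambda$, so it is not regular. We reach such laws by mixing with a smooth third vector.

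Let $\nu$ be any law on $\Lambda$ with a log-concave density. Choose linear coordinates in which its covariance is the identity, and let $\psi^2\ge1$ be its Poincaré constant in these coordinates. We define two auxiliary laws.

• Under $\pi$, these coordinates are independent and follow the second density in (2), scaled to variance 1. The law is then translated so that its compact support lies in $\Lambda$. This is possible because $\Lambda$ is a cone with nonempty interior.

• The law $\mu$ is that of $(x+z)/2$, for independent $x\sim\nu$ and $z\sim\pi$.

Consider the event "$x\succ y$ and not $(x+z)/2\succ(y+z)/2$". Let $\varepsilon_1$ be its probability under $\nu\otimes\nu\otimes\pi$, and $\varepsilon_2$ its probability under $\mu\otimes\mu\otimes\mu$.

**Theorem 3.** *For every law $\nu$ on $\Lambda$ with a log-concave density and every strictly L-monotone weak order,*
$$\inf_{\varphi\ \mathrm{OWA}}D_\nu(\varphi)\le C\big(\varepsilon_1+\psi^4\,\omega(\varepsilon_2)\big).$$

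**Proof.** Let $x,y\sim\nu$ and $z\sim\pi$ be independent, and put $X=(x+z)/2$ and $Y=(y+z)/2$. The density of $x+z$ is log-concave and belongs to $W^{1,1}$. Its Poincaré constant is at most $\psi^2+C$, by tensorization. Its score is the conditional expectation of the score of $z$ given $x+z$, so it inherits the moment bounds of Example 2. Hence $\mu$ is $(q,C\psi q^{5/2})$-regular for all $q\ge2$. Since $\tau=0$, (11) gives $\inf_\varphi D_\mu(\varphi)\lesssim\psi^4\omega(\varepsilon_2)$. It remains to show that
$$D_\nu(\varphi)\lesssim\varepsilon_1+D_\mu(\varphi)\quad\text{for every OWA criterion }\varphi.\tag{13}$$

Scale $\varphi$ so that $\varphi(y)$ and $\varphi(z)$ both have variance 1. Let $A$ and $Z$ be these two variables after centering, and let $\rho$ be the density of $A$. A centered log-concave density of variance 1 is at most 1 everywhere and at least $c_2$ on $[-c_2,c_2]$, for an absolute $c_2>0$ (Lovász and Vempala, 2007, Section 5). So the event $E=\{|Z|\le c_2/2\}$ has probability at least $c_2^2$.

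We claim that
$$\rho(s-\zeta)\lesssim\mathbb E\rho(s-Z)\qquad\text{for all }s\text{ and all }|\zeta|\le c_2/2.\tag{14}$$
By reflection, we may assume $t=s-\zeta\ge0$. On $[t-c_2/2,t]$, log-concavity gives $\rho\ge\min(\rho(-c_2),\rho(t))\ge c_2\rho(t)$. The variable $s-Z$ lies in this interval when $Z\in[\zeta,\zeta+c_2/2]$, which has probability at least $c_2^2/2$. This proves (14).

For $w\in\Lambda$, put
$$f(w)=\mu\{w':w'\succ w\},\qquad r(w)=\mu\{w':\varphi(w')<\varphi(w)\},\qquad\Delta=|f-r|.$$
Then $r$ is a rank for $\mu$, and $\mathbb E_\mu\Delta\le D_\mu(\varphi)$. Condition on a pair $(x,z)$ for which $E$ holds. By (14), the conditional law of $\varphi(Y)$ is at most $C$ times its unconditional law. So $r(Y)$ has conditional density at most $C$, and
$$\mathbb P\big(E,\ |r(X)-r(Y)|\le2\Delta(X)\big)\lesssim D_\mu(\varphi).$$
The same bound holds with $\Delta(Y)$ in place of $\Delta(X)$.

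Suppose that $X\succ Y$ and $\varphi(X)>\varphi(Y)$. Then $f(X)\le f(Y)$ by transitivity, while $r(X)\ge r(Y)$. Hence $|r(X)-r(Y)|\le\Delta(X)+\Delta(Y)$. Since $E$ is independent of $(x,y)$, we conclude that
$$\mathbb P(E)\,\mathbb P\big(x\succ y,\ \varphi(x)>\varphi(y)\big)\le\varepsilon_1+CD_\mu(\varphi).$$
Ties have probability zero, so the second factor on the left is $D_\nu(\varphi)/2$. This proves (13). □

The Kannan–Lovász–Simonovits inequality states that the Poincaré constant of a log-concave law with identity covariance is bounded by an absolute constant. Proofs have recently been given, see Bizeul et al. (2026, Theorem 1.1) and Balasubramanian and Kasiviswanathan (2026). With this result, which is not used in the proofs above, Theorem 3 becomes
$$\inf_{\varphi\ \mathrm{OWA}}D_\nu(\varphi)\le C(\varepsilon_1+\omega(\varepsilon_2))$$
for every log-concave density and every $m$. For independent, identically distributed exponential costs it is not needed, because the gaps are then independent and tensorization bounds $\psi$.

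This bound gives a way to validate the OWA model before eliciting any weight. For $0<\eta\le1/2$, draw $C\eta^{-1}\log^{12}(e/\eta)$ triples of each kind, and ask for two comparisons per triple. An OWA decision maker never shows a violation. A strictly L-monotone weak order with $D_\nu(\varphi)\ge\eta$ for every OWA criterion has $\max(\varepsilon_1,\varepsilon_2)\ge c\eta/\log^{12}(e/\eta)$, so it shows a violation with probability at least $2/3$. The number of questions does not depend on the number of scenarios.

## 5 CONCLUSION

Under the sampling laws studied here, the justification of OWA criteria survives rare failures of the axioms, however large the individual failures are. Continuity is needed only to settle ties in the exact case.

When violations do occur, our guarantee concerns random comparisons. It does not cover a prescribed pair of paths, such as the two best paths in a given graph. Two questions remain open. The first is whether the logarithmic factor in (11), whose exponent we have not optimized, can be removed. The second is whether the single check of Definition 1 suffices for all log-concave densities, without the auxiliary law of Section 4.
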